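\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Black-Box Confidence Amplification in Stochastic\\ Convex Optimization via Frozen Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-probability bounds in stochastic optimization are usually proved one algorithm at a time. We give a general reduction for convex objectives. Suppose that an algorithm, possibly randomized, finds an $\eps$-minimizer from $N$ stochastic subgradients with a fixed probability $p>1/2$. Suppose that it does so for every unbiased i.i.d.\ oracle whose noise obeys a given bound on its $\alpha$-th moment, $\alpha\in(1,2]$, and that the guarantee survives small linear perturbations of the objective. We show that, for any fixed $\gamma>0$, accuracy $(1+\gamma)\eps$ can then be reached with probability $1-\delta$ from $\cO(N\log(1/\delta))$ subgradients when $e^{-N}\le\delta\le1/2$. Smaller $\delta$ costs an extra factor polynomial in $\log\log(1/\delta)$. The result holds in every norm and needs no smoothness, strong convexity, Lipschitz bound, or function values. The factor $\log(1/\delta)$ and the threshold $1/2$ are optimal, and the perturbation condition cannot be dropped. The reduction combines independent runs using $\cO(\log(1/\delta))$ batches of gradients at frozen points. It extends to federated learning with a convex global objective, where it adds $\cO(\log(1/\delta))$ communication rounds and preserves linear speedup under heavy-tailed noise.
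\end{abstract}

\section{Introduction}
We study the minimization of a convex function $f$ from noisy subgradients. Most guarantees for this task bound the expected error, and so, by Markov's inequality, they certify success with a constant probability. A user who needs failure probability $\delta$ would like to pay only a factor $\log(1/\delta)$ for it. For decision problems, this is achieved by repetition and a majority vote. In learning with bounded losses, it is achieved by repetition and validation~\cite{HKLW}. Neither device is directly available in optimization. A consensus of mostly good points can have a large objective value, and a gradient oracle does not report objective values.

For this reason, high-probability bounds are mostly derived separately for each method. Examples include stochastic gradient descent (SGD) under light-tailed noise~\cite{Harvey,LZ}, decentralized methods~\cite{ACS}, and clipped methods under heavy tails~\cite{Nazin,Gorbunov,Sadiev,Nekrasova}. Recently, Zhu, Heath, and Mitra~\cite{ZHM} showed that freezing the iterate during a long batch shortens such proofs considerably, and they obtained guarantees for federated learning (FL) in this way. Their results concern one particular method, smooth objectives, and norm-sub-Gaussian noise.

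The general reductions known to us need additional structure. The robust distance estimator of Nemirovsky and Yudin~\cite{NY,HS} amplifies bounds on the distance to the minimizer. For smooth, strongly convex $f$, converting its guarantee to function values loses the condition number $\kappa$. The closest result to ours is \texttt{proxBoost} of Davis, Drusvyatskiy, Xiao, and Zhang~\cite{DDXZ}; see also~\cite{Liang}. It treats smooth, strongly convex (possibly composite) problems with finite variance, and its overhead is $\log(1/\delta)$ times a polylogarithm of $\kappa$. Juditsky, Kulunchakov, and Tsyntseus~\cite{JKT} compare independent runs by sampling gradients along segments, for smooth objectives with quadratic growth. Attia and Koren~\cite{AK} reduce light-tailed noise to bounded noise, for which a high-probability analysis is still needed. We show that convexity, together with stability of the guarantee under small linear perturbations (\emph{tilts}), is enough. Our contributions are as follows.

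$\bullet$ \textbf{A General Amplification Theorem.} Consider any $N$-query algorithm that reaches accuracy $\eps$ with probability $p>1/2$ on a convex $f$ and its small tilts, under all i.i.d.\ noise with a given bound on the $\alpha$-th moment. Theorem~\ref{thm:main} turns it into one that reaches accuracy $(1+\gamma)\eps$ with probability $1-\delta$. The budget is $\cO(N\log(1/\delta))$ for $\delta\ge e^{-N}$, and within a power of $\log\log(1/\delta)$ of this for smaller $\delta$. The constant depends only on $p$, $\gamma$, and $\alpha$. If $p\ge9/10$ and a universal constant factor in accuracy is acceptable, the procedure need not know $\eps$ or anything about the noise (Theorem~\ref{thm:free}).

$\bullet$ \textbf{Matching Limitations.} Theorem~\ref{thm:lower} shows that the factor $\log(1/\delta)$ is necessary, that success probability $1/2$ cannot be amplified, and that amplification can fail without the condition on tilts.

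$\bullet$ \textbf{Extension to Federated Learning.} The same procedure applies to any federated algorithm that succeeds with probability $9/10$ on a convex global objective and its small tilts. It adds $\cO(\log(1/\delta))$ rounds (Theorem~\ref{thm:fl}). For smooth, strongly convex objectives, $M$ agents, and sufficiently many samples $T$ per agent, we obtain error $\cO(\sigma^2\log(1/\delta)/(\mu MT))$ under finite variance alone (Corollary~\ref{cor:fl}).

Several of our tools have precedents. Two-point tilts appear in local minimax theory~\cite{CDLZ}, and rare jumps in lower bounds for mean estimation~\cite{DLLO}. Deleting points with probability proportional to a score is the randomized filter of robust statistics~\cite{DK}. Clipping at an empirical quantile comes from the trimmed mean~\cite{LM}. What is new, to our knowledge, is the amplification theorem itself and the way these tools combine to bound the cost of checking the runs by the cost of producing them.

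\section{Problem Formulation and Motivation}\label{sec:form}
Let $\cX\subseteq\R^d$ be convex, possibly unbounded, and let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$. For $f:\cX\to\R$, put $r(x):=f(x)-\inf_{\cX}f$, and call $x$ an \emph{$\eps$-minimizer} if $r(x)\le\eps$. A query at $x\in\cX$ returns $g(x,\xi)$, where the samples $\xi$ are i.i.d.\ across queries. An algorithm may be adaptive and randomized, and it outputs a point of $\cX$. All query budgets hold surely, and all maps are assumed measurable.

\begin{problem}
Given black-box access to an algorithm $\cA$ that finds an $\eps$-minimizer with constant probability from at most $N\ge1$ queries, reach comparable accuracy with probability $1-\delta$ from $\cO(N\log(1/\delta))$ queries.
\end{problem}

Fix $\alpha\in(1,2]$ and $\sigma>0$, and write $\beta:=1-1/\alpha\in(0,1/2]$. Finite variance is the case $\alpha=2$, $\beta=1/2$.

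\begin{assumption}[Convexity and Unbiasedness]\label{ass:cvx}
The function $f$ is convex and bounded below. The mean $\nabla f(x):=\E[g(x,\xi)]$ is a subgradient: $f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}$ for all $x,y\in\cX$.
\end{assumption}

\begin{assumption}[Bounded Noise Moment]\label{ass:mom}
For all $x\in\cX$, we have $\E\|g(x,\xi)-\nabla f(x)\|_*^\alpha\le\sigma^\alpha$.
\end{assumption}

An oracle satisfying both assumptions is \emph{admissible} for $f$. The subgradients themselves may be arbitrarily large. Our procedures use Assumption~\ref{ass:mom} only through its consequence
\begin{equation}\label{eq:dir}
\E\,|\ip{g(x,\xi)-\nabla f(x)}{v}|^\alpha\le\sigma^\alpha\|v\|^\alpha\qquad\text{for all }x\in\cX,\ v\in\R^d.
\end{equation}
We also use the von Bahr--Esseen inequality~\cite{vBE}: independent centered real variables satisfy $\E|\sum_jY_j|^\alpha\le2\sum_j\E|Y_j|^\alpha$. In particular, if $\E|Y_j|^\alpha\le s^\alpha$ for each $j$, then
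\begin{equation}\label{eq:avg}
\E\Big|\frac1H\sum_{j=1}^HY_j\Big|\le\Big(\E\Big|\frac1H\sum_{j=1}^HY_j\Big|^\alpha\Big)^{1/\alpha}\le2sH^{-\beta}.
\end{equation}
The last assumption concerns the algorithm. For $h\in\R^d$, the \emph{tilt} of $f$ by $h$ is $f_h:=f+\ip{h}{\cdot}$.

\begin{assumption}[$(\eps,p)$-Reliability]\label{ass:rel}
For every $h$ with $\|h\|_*\le\sigma N^{-\beta}$ and every oracle admissible for $f_h$, the algorithm $\cA$ returns an $\eps$-minimizer of $f_h$ with probability at least $p$.
\end{assumption}

Tilts leave differences of gradients unchanged. Hence any uniform guarantee, under the above noise model, for a class defined by the domain and by conditions such as smoothness, H\"older smoothness, or strong convexity yields Assumption~\ref{ass:rel}. If the guarantee involves other quantities, one takes its worst value over the tilts. For example, a Lipschitz constant grows by at most $\sigma N^{-\beta}$, and the minimizer of a $\mu$-strongly convex function moves by at most $\sigma N^{-\beta}/\mu$. The assumption can fail for merely convex functions on unbounded domains, since their tilts may be unbounded below. By Markov's inequality, an expected error of at most $\eps$ on all these instances gives $(10\eps,9/10)$-reliability.

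Our first lemma shows that the existence of a reliable algorithm restricts the shape of $f$.

\begin{lemma}[Reliability Forces Growth]\label{lem:growth}
Let Assumption~\ref{ass:cvx} hold. Let $\pi\in(0,1)$ satisfy $(1-\pi)^N>2(1-p)$, and put $\lambda:=\sigma\pi^\beta/2$. Suppose that an $N$-query algorithm returns an $\eps$-minimizer of $f_h$ with probability at least $p$, for every $h$ with $\|h\|_*=\lambda$ and every oracle admissible for $f_h$. Then
\[
\lambda\|y-y'\|\le2\eps+r(y)+r(y')\qquad\text{for all }y,y'\in\cX.
\]
\end{lemma}
\begin{proof}
Choose $u$ with $\|u\|_*=1$ and $\ip{u}{y'-y}=\|y'-y\|$. Consider the two oracles
\[
g_\pm(x)=\nabla f(x)\pm(\lambda/\pi)Bu,\qquad B\sim\mathrm{Bernoulli}(\pi).
\]
Since $\E|B-\pi|^\alpha\le\E|B-\pi|\le2\pi$, their noise has $\alpha$-th moment at most $2\lambda^\alpha\pi^{1-\alpha}\le\sigma^\alpha$. They are therefore admissible for $f_{\pm\lambda u}$.

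Let $z$ be the output when every query is answered by $\nabla f$. With probability $(1-\pi)^N$, independently of the algorithm's randomness, all $N$ Bernoulli variables vanish, and the run with $g_\pm$ also outputs $z$. For each sign, $z$ thus fails to be an $\eps$-minimizer of $f_{\pm\lambda u}$ with probability at most $(1-p)/(1-\pi)^N<1/2$. Some value of $z$ consequently satisfies both
\[
f(z)+\lambda\ip uz\le f(y)+\lambda\ip uy+\eps
\quad\text{and}\quad
f(z)-\lambda\ip uz\le f(y')-\lambda\ip u{y'}+\eps.
\]
Add these inequalities and use $f(z)\ge\inf_\cX f$.
\end{proof}

Under Assumption~\ref{ass:rel} with $p>1/2$, we may take $\pi=(p-1/2)/N$, because then $(1-\pi)^N\ge3/2-p>2(1-p)$. Since $\beta\le1/2$, the diameter $D$ of $\{x:r(x)\le2\eps\}$ obeys
\begin{equation}\label{eq:D}
\sigma DN^{-\beta}\le c_p\,\eps,\qquad c_p:=\frac{12}{\sqrt{p-1/2}},\qquad c_{9/10}\le19.
\end{equation}
By~\eqref{eq:avg}, a batch of $N$ gradients therefore estimates a directional derivative between two near-minimizers with expected error $\cO(\eps)$.

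\subsection{Challenges in the Analysis}
After $k\asymp\log(1/\delta)$ independent runs, most outputs are $\eps$-minimizers with probability $1-\delta$. It remains to turn them into a single good point.

$\bullet$ \textbf{Why Not Take a Mean or a Median?} Let $\cX$ be a simplex, let the candidates be its $k$ vertices, and let $f(w)=\Lambda w_j$ for an unknown $j$. All candidates but one are optimal. However, every point of $\cX$ has a coordinate of size at least $1/k$. Any rule that looks only at the candidates thus has, for some $j$, error at least $\Lambda/k$ with probability at least $1/k$. Since $\Lambda$ is arbitrary, further queries are needed.

$\bullet$ \textbf{Why Not Validate Each Run?} Differences of function values can be estimated by integrating gradients, but the cost of the quadrature depends on the regularity of $f$. Moreover, $k$ separate estimates at confidence $1-\delta$ multiply the sample size by $\log^2(1/\delta)$. Even adaptive selection of one good option under a fixed budget incurs extra logarithmic factors in general~\cite{GM,GS}. We will use convexity to construct many points with checkable certificates, and then average them so that their estimation errors also average.

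\section{Batched Pruning Algorithm}\label{sec:alg}
The input consists of $8n$ candidates $x_1,\dots,x_{8n}$, a batch parameter $H$, and an offset $\eps_0\ge0$. The offset is the target accuracy when that is known, and zero otherwise. Put $\psi(a):=\max\{a-\eps_0,0\}$.

\textbf{Core Idea.} In round $t$, we hold a set $S_t$ of indices and freeze the query point at the centroid $y_t$ of the corresponding candidates. Define
\begin{equation}\label{eq:G}
a_{t,i}:=\ip{\nabla f(y_t)}{x_i-y_t},\qquad G_t:=\frac1{|S_t|}\sum_{i\in S_t}\psi(a_{t,i}).
\end{equation}
The numbers $a_{t,i}$ sum to zero over $S_t$, and convexity gives $a_{t,i}\le r(x_i)-r(y_t)$. So a small $G_t$ certifies that $y_t$ is good, while a large $G_t$ must be due mostly to bad candidates. Deleting one index with probability proportional to its estimated score then tends to remove a bad one. A misleading batch costs at most one good candidate, so these estimates need only constant confidence.

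\textbf{Pooled Clipping.} At the end, we estimate all certificates together. The following estimator takes three independent samples of size $H$ from each of $m$ real distributions, indexed by $t$.
\begin{enumerate}
\item Let $c_t$ be a median of the first sample from distribution $t$.
\item Let $\tau$ be the $m$-th largest of all $mH$ deviations $|X-c_t|$ in the second samples.
\item Let $\tilde a_t$ be the average of the third sample from distribution $t$, after projecting each entry onto $[c_t-\tau,c_t+\tau]$.
\end{enumerate}
Algorithm~\ref{alg} gives the full procedure. It makes $16nH$ queries in $4n$ frozen batches. Its first line is the majority-ball rule of~\cite{NY}.

\begin{algorithm}[t]
\caption{\texttt{Batched Pruning}}\label{alg}
\begin{algorithmic}[1]
\State Find the smallest ball centered at a candidate that contains at least $7n$ candidates, counted with multiplicity. Let $S_1$ index $7n$ of them.
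\For{$t=1,\dots,4n$}
\State Set $y_t=|S_t|^{-1}\sum_{i\in S_t}x_i$ and draw $4H$ gradients at $y_t$.
\State Let $\hat g_t$ be the mean of the first $H$ gradients. Store the other $3H$.
\State Set $\hat a_{t,i}=\ip{\hat g_t}{x_i-y_t}$ for $i\in S_t$.
\State Form $S_{t+1}$ by deleting one $i\in S_t$ with probability proportional to $\psi(\hat a_{t,i})$. If all scores vanish, delete nothing.
\EndFor
\State For each $i\in S_1$, obtain $(\tilde a_{t,i})_{t\le4n}$ by pooled clipping, with $m=4n$, of the numbers $\ip{g}{x_i-y_t}$, where $g$ runs over the gradients stored in round $t$.
\State Set $\tilde G_t=|S_t|^{-1}\sum_{i\in S_t}\psi(\tilde a_{t,i})$.
\State \Return the average $\hat x$ of the $n$ centroids $y_t$ with the smallest $\tilde G_t$.
\end{algorithmic}
\end{algorithm}

\section{Main Results and Analysis}\label{sec:main}
We first state the guarantee for Algorithm~\ref{alg} and the two amplification theorems. Their proofs follow, and the section ends with the lower bounds. Throughout, $\delta\in(0,1)$ and $\ell:=\log(3/\delta)$.

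\begin{lemma}[Key Technical Lemma]\label{lem:key}
Suppose that Assumption~\ref{ass:cvx} and~\eqref{eq:dir} hold. Fix $x_1,\dots,x_{8n}\in\cX$. Suppose that all but $b\le n$ of them are $\eps$-minimizers lying within distance $D$ of one another. Let $\eps_0\in[0,\eps]$, $H\ge8n$, and $\nu:=\sigma DH^{-\beta}$. With probability at least $1-40e^{-n/6}$, the output of \texttt{Batched Pruning} satisfies
\begin{equation}\label{eq:key}
r(\hat x)\le\frac{\eps+3(\eps-\eps_0)+624\,\nu}{1-b/(3n)}.
\end{equation}
\end{lemma}

\begin{remark}
The bad candidates may have arbitrary locations and values. The noise term $\nu$ is the error of a single batch at constant confidence, yet the failure probability is exponentially small in the number of batches. The lemma does not use Assumption~\ref{ass:rel}, so it also applies when $D$ is bounded by other means. We have not optimized the constants.
\end{remark}

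\begin{theorem}[Confidence Amplification]\label{thm:main}
For every $p\in(1/2,1]$, $\gamma\in(0,1]$, and $\alpha\in(1,2]$, there is a constant $C=C(p,\gamma,\alpha)$ with the following property. Given the norm, $\eps>0$, $\delta$, and an $N$-query algorithm $\cA$, there is a procedure that calls $\cA$ as a black box and makes at most
\[
C\,\ell\cdot\min\Big\{N+\ell,\ \ N\big(\log(e\ell)\big)^{1+1/\beta}\Big\}
\]
queries in total. Whenever Assumptions~\ref{ass:cvx}--\ref{ass:rel} hold, it returns a $(1+\gamma)\eps$-minimizer with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Amplification without Tuning]\label{thm:free}
Set $n=\lceil100\log(41/\delta)\rceil$. Run $\cA$ independently $8n$ times, and apply \texttt{Batched Pruning} to the outputs with $\eps_0=0$ and $H=\max\{N,8n\}$. There is a universal constant $c$ such that this uses at most $c\,\ell(N+\ell)$ queries and the following holds. For all $(f,\sigma,\alpha,\eps)$ for which Assumptions~\ref{ass:cvx}--\ref{ass:rel} hold with $p=9/10$, we have $r(\hat x)\le c\,\eps$ with probability at least $1-\delta$.
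\end{theorem}

We note three consequences.

$\bullet$ \textit{The Price of Confidence.} Take any class of convex functions that is closed under tilts, in any norm. Let $N$ be its minimax query complexity at accuracy $\eps$ and success probability $2/3$. By Theorem~\ref{thm:main}, its complexity at accuracy $(1+\gamma)\eps$ and success probability $1-\delta$ is $\cO(N\ell)$ for all $\delta\ge e^{-N}$. This holds even if neither $N$ nor an optimal algorithm is known explicitly.

$\bullet$ \textit{No Dependence on Conditioning.} In contrast with~\cite{DDXZ}, the overhead involves no condition number. The theorems also cover nonsmooth objectives, objectives that are not strongly convex, and noise of infinite variance.

$\bullet$ \textit{Adaptivity Is Preserved.} The procedure of Theorem~\ref{thm:free} uses only $N$, $\delta$, and the norm. If $\cA$ is unusually accurate on some $f$ and its small tilts, then the amplified algorithm is accurate on $f$ to the same order. Note that $\cA$ is run only on $f$ itself; the tilts appear only in the analysis.

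\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:key}.} Call the $8n-b$ designated candidates \emph{good} and the others \emph{bad}. A ball of radius $D$ around a good candidate contains at least $7n$ candidates. The ball chosen in line~1 therefore has radius at most $D$, and
\begin{equation}\label{eq:diam}
\|x_i-y_t\|\le2D\qquad\text{for all }i\in S_1\text{ and all }t.
\end{equation}
Put $\eps_1:=\eps-\eps_0$, and call round $t$ \emph{clean} if $G_t\le3\eps_1+64\nu$. The next lemma holds for every $H\ge1$.

\begin{lemma}[Certificates and Pruning]\label{lem:prune}
In every round,
\begin{equation}\label{eq:cert}
r(y_t)\le\frac{\eps+G_t}{1-b/(3n)}.
\end{equation}
Moreover, at least $n$ rounds are clean with probability at least $1-e^{-n/6}$.
\end{lemma}
\begin{proof}
Let $\rho_t$ be the fraction of good indices in $S_t$. Since $|S_t|\ge3n$, we have $\rho_t\ge1-b/(3n)$. Good indices satisfy $a_{t,i}\le\eps-r(y_t)$, and all indices satisfy $a_{t,i}\le\eps_0+\psi(a_{t,i})$. Therefore
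\[
0=\frac1{|S_t|}\sum_{i\in S_t}a_{t,i}\le\rho_t\big(\eps-r(y_t)\big)+(1-\rho_t)\eps_0+G_t\le\eps-\rho_t\,r(y_t)+G_t,
\]
which proves~\eqref{eq:cert}.

Next, condition on the history before round $t$. This fixes $S_t$, $y_t$, and $G_t$. By~\eqref{eq:dir}, \eqref{eq:avg}, and~\eqref{eq:diam}, the average error
\[
Z_t:=\frac1{|S_t|}\sum_{i\in S_t}|\hat a_{t,i}-a_{t,i}|
\]
has mean at most $4\nu$. Hence $Z_t\le16\nu$ with probability at least $3/4$. Suppose that this happens in a round that is not clean. The function $\psi$ is $1$-Lipschitz, and $\psi(a_{t,i})\le\eps_1$ for good $i$. Thus
\[
\frac1{|S_t|}\sum_{i\in S_t}\psi(\hat a_{t,i})>3(\eps_1+16\nu),
\qquad
\frac1{|S_t|}\sum_{i\in S_t\text{ good}}\psi(\hat a_{t,i})\le\eps_1+16\nu.
\]
So a round that is not clean deletes a bad index with conditional probability at least $(3/4)(2/3)=1/2$.

Let $U_t$ indicate that round $t$ is not clean. Let $V_t$ indicate that it is not clean and deletes a bad index. The conditional mean of $2^{-V_t}(4/3)^{U_t}$ is at most one, so the product of these variables has mean at most one. Since $\sum_tV_t\le n$, Markov's inequality gives
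\[
\P\Big(\sum_tU_t\ge3n\Big)\le2^n(3/4)^{3n}=(27/32)^n\le e^{-n/6}.\qedhere
\]
\end{proof}

We now analyze the estimator in line~8.

\begin{lemma}[Pooled Clipping]\label{lem:pool}
Suppose that the $m$ distributions have means $a_t$ and central $\alpha$-th moments at most $s^\alpha$, and that all samples are independent. With probability at least $1-me^{-H/8}-3e^{-m/6}$,
\[
\frac1m\sum_{t=1}^m|\tilde a_t-a_t|\le30\,sH^{-\beta}.
\]
\end{lemma}
\begin{proof}
We may assume $s>0$. A sample lies farther than $4s$ from its mean with probability at most $1/4$. By Hoeffding's inequality, $|c_t-a_t|\le4s$ for all $t$, except with probability $me^{-H/8}$. Condition on such medians. Let $Y_t$ denote a fresh sample from distribution $t$ minus $c_t$. Then $\E|Y_t|^\alpha\le(5s)^\alpha$.

\emph{The clipping level.} Define
\[
q(u):=\frac1m\sum_t\P(|Y_t|>u),\qquad\tau_0:=5s(2H)^{1/\alpha},\qquad\tau_1:=\min\{u\ge0:q(u)\le2/H\}.
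\]
The expected number of second-sample deviations above $\tau_0$ is at most $m/2$. By Chernoff's bound, $\P(\tau>\tau_0)\le e^{-m/6}$. If $\tau_1>0$, the expected number of deviations of size at least $\tau_1$ is at least $2m$. Hence $\P(\tau<\tau_1)\le e^{-m/4}$. From now on, condition on a value $\tau\in[\tau_1,\tau_0]$. In particular, $q(\tau)\le2/H$.

\emph{Bias.} By H\"older's inequality and the concavity of $u\mapsto u^\beta$,
\[
\frac1m\sum_t|\E\tilde a_t-a_t|\le\frac1m\sum_t\E\big[|Y_t|\mathbf 1\{|Y_t|>\tau\}\big]\le5s\,q(\tau)^\beta\le10\,sH^{-\beta}.
\]

\emph{Fluctuations.} Fix signs $\omega\in\{-1,1\}^m$. The quantity $H\sum_t\omega_t(\tilde a_t-\E\tilde a_t)$ is a sum of $mH$ independent centered variables. Each is bounded by $2\tau_0$ and has variance at most $\tau_0^{2-\alpha}(5s)^\alpha=\tau_0^2/(2H)$. By Bernstein's inequality, the sum exceeds $2m\tau_0$ with probability at most
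\[
\exp\Big(-\frac{4m^2}{m+8m/3}\Big)\le e^{-m}.
\]
A union bound over $\omega$ shows that, except with probability $(2/e)^m\le e^{-m/6}$,
\[
\frac1m\sum_t|\tilde a_t-\E\tilde a_t|\le\frac{2\tau_0}{H}\le20\,sH^{-\beta}.
\]
Adding the bias completes the proof.
\end{proof}

To finish the proof of Lemma~\ref{lem:key}, condition on the sets $S_1,\dots,S_{4n}$. The stored gradients played no part in choosing these sets, so they are independent oracle samples at the points $y_t$. Apply Lemma~\ref{lem:pool} to each $i\in S_1$, with $m=4n$ and $s=2\sigma D$. If all $7n$ applications succeed, then
\[
\sum_t|\tilde G_t-G_t|\le\frac1{3n}\sum_{i\in S_1}\sum_t|\tilde a_{t,i}-a_{t,i}|\le\frac{7n}{3n}\cdot4n\cdot60\nu=560\,n\nu.
\]
Let $W$ index the $n$ selected rounds, and let $W'$ index $n$ clean rounds. We have $\sum_W\tilde G_t\le\sum_{W'}\tilde G_t$. Cancelling the common indices gives
\[
\sum_{t\in W}G_t\le\sum_{t\in W'}G_t+\sum_t|\tilde G_t-G_t|\le n(3\eps_1+624\nu).
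\]
Convexity of $r$ and~\eqref{eq:cert} now yield~\eqref{eq:key}. Since $H\ge8n$, the total failure probability is at most
\[
e^{-n/6}+7n\big(4ne^{-n}+3e^{-2n/3}\big)\le40e^{-n/6}.
\]
This proves Lemma~\ref{lem:key}.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:free}.} Each run fails with probability at most $1/10$. By Hoeffding's inequality, more than $n$ of the $8n$ runs fail with probability at most $e^{-n/100}$. Otherwise, condition on the outputs and apply Lemma~\ref{lem:key} with $D$ from~\eqref{eq:D}. Then $\nu\le19\eps$, so
\[
r(\hat x)\le\tfrac32(4+624\cdot19)\,\eps .
\]
The total failure probability is at most $41e^{-n/100}\le\delta$. The number of queries is $8nN+16nH$.\qed

\medskip
Theorem~\ref{thm:main} needs two more steps. The first passes from any $p>1/2$ to a constant probability close to one, with almost no loss of accuracy.

\begin{lemma}[Initial Amplification]\label{lem:init}
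Let Assumptions~\ref{ass:cvx}--\ref{ass:rel} hold with $p>1/2$, and let $\gamma,\zeta\in(0,1]$. A procedure that knows $\eps$ returns a $(1+\gamma/4)\eps$-minimizer with probability at least $1-\zeta$, using at most $C_1N$ queries, where $C_1=C_1(p,\gamma,\zeta,\alpha)$.
\end{lemma}
\begin{proof}
\emph{Merging two points.} Fix $x,x'\in\cX$, a level $\eta>0$, and an even integer $J\ge2$. Put
\[
\varphi(s):=r\big(x+s(x'-x)\big),\qquad s_j:=j/J,\qquad d_j:=\ip{\nabla f(x+s_j(x'-x))}{x'-x}.
\]
Suppose that we have estimates with $|\hat d_j-d_j|\le\eta/J$ for $0<j<J$. Exchanging $x$ and $x'$ if necessary, assume $\hat d_{J/2}\ge0$. If $\hat d_{J/2}>3\eta$, return $x$. Otherwise, return the point at $s_j$, where $j\ge1$ is the smallest index with $\hat d_j\ge0$.

We claim that if $\min\{\varphi(0),\varphi(1)\}\le\eta$, then the returned point has gap at most $(1+5/J)\eta$. In the first case, $\varphi(1)\ge\varphi(1/2)+d_{J/2}/2>\eta$, so $\varphi(0)\le\eta$. In the second case, $d_j\ge-\eta/J$ gives $\varphi(s_j)\le\varphi(1)+\eta/J$. Also, $\varphi(s_{j-1})\le\varphi(0)+\eta/J$: this is trivial for $j=1$, and follows from $d_{j-1}\le\eta/J$ for $j>1$. Finally, $d_j\le d_{J/2}\le4\eta$ by monotonicity of subgradients, so
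\[
\varphi(s_j)\le\varphi(s_{j-1})+d_j/J\le\varphi(0)+5\eta/J.
\]
This proves the claim.

\emph{The procedure.} Choose an odd $k$ with $e^{-2k(p-1/2)^2}\le\zeta/2$, and an even $J$ with $(1+5/J)^k\le1+\gamma/4$. Run $\cA$ independently $k$ times. Keep $(k+1)/2$ outputs lying in the smallest ball that is centered at an output and contains this many. With probability at least $1-\zeta/2$, a majority of the outputs are $\eps$-minimizers. In that case, one of them is kept, and the radius is at most the $D$ of~\eqref{eq:D}.

Merge the kept points one after another, using the level $(1+5/J)^{i-1}\eps$ in the $i$-th merge. Estimate each derivative by the mean of $H_0$ fresh samples. There are at most $kJ$ estimates. By~\eqref{eq:avg} and~\eqref{eq:D}, each has conditional expected error at most $4c_p\eps(N/H_0)^\beta$. For $H_0$ a sufficiently large constant multiple of $N$, Markov's inequality and a union bound make all errors at most $\eps/J$, except with probability $\zeta/2$. By the claim, after $i$ merges some remaining point has gap at most $(1+5/J)^i\eps$. The last remaining point is the output.
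\end{proof}

The second step removes the condition $H\ge8n$, which matters only for very small $\delta$. It uses successive elimination, in the spirit of~\cite{KKS,GM}.

\begin{lemma}[Short Batches]\label{lem:short}
In the setting of Lemma~\ref{lem:key}, let $H\ge1$ be arbitrary and put $R:=\lceil\log_8(4n)\rceil$. Lines~8--10 of Algorithm~\ref{alg} can be replaced by a procedure that makes at most $1028\,nHR$ further queries, such that the conclusion of Lemma~\ref{lem:key} holds with $64+32R$ in place of $624$.
\end{lemma}
\begin{proof}
A fresh batch of $H$ gradients at $y_t$, used in place of $\nabla f(y_t)$ in~\eqref{eq:G}, estimates $G_t$ to within $16\nu$ with probability at least $3/4$. This follows from the bound on $Z_t$ in Lemma~\ref{lem:prune}. Start with all $4n$ rounds as survivors. While $m>1$ survive, score each by a median of $\lceil1024n/m\rceil$ independent estimates, and keep the $\lceil m/8\rceil$ with the lowest scores. After $R$ stages, return the centroid of the sole survivor. Each stage uses at most $1028\,nH$ queries.

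Call a score \emph{wrong} if its error exceeds $16\nu$. Within a stage, scores are wrong independently, each with probability at most $e^{-128n/m}$ by Hoeffding's inequality. More than $m/32$ are wrong with probability at most $2^me^{-4n}\le e^{-n}$. Assume that this never happens.

Suppose that at least a quarter of the survivors satisfy $G_t\le\theta$. Then at least $7m/32$ scores are at most $\theta+16\nu$. Hence all $\lceil m/8\rceil$ retained scores are at most $\theta+16\nu$. At least three quarters of these are not wrong, and the corresponding rounds satisfy $G_t\le\theta+32\nu$. Lemma~\ref{lem:prune} starts this induction with $\theta=3\eps_1+64\nu$. The last survivor thus has $G_t\le3\eps_1+(64+32R)\nu$, and~\eqref{eq:cert} applies. The failure probability is at most $e^{-n/6}+Re^{-n}\le40e^{-n/6}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Put $\eps':=(1+\gamma/4)\eps$ and $n:=\lceil(12/\gamma)\log(41/\delta)\rceil$. Run the procedure of Lemma~\ref{lem:init} independently $8n$ times, with $\zeta=\gamma/32$. The number $b$ of outputs that are not $\eps'$-minimizers has mean at most $\gamma n/4$. By Chernoff's bound, $b\le\gamma n/2$ except with probability $e^{-\gamma n/12}$. The other outputs lie in $\{r\le2\eps\}$, whose diameter $D$ satisfies~\eqref{eq:D}.

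Apply Lemma~\ref{lem:key} with accuracy $\eps'$, offset $\eps_0=\eps'$, and
\[
H=\max\big\{8n,\ \lceil(2496\,c_p/\gamma)^{1/\beta}N\rceil\big\}.
\]
Then $624\nu\le\gamma\eps/4$. With total failure probability at most $41e^{-\gamma n/12}\le\delta$,
\[
r(\hat x)\le\frac{1+\gamma/2}{1-\gamma/6}\,\eps\le(1+\gamma)\eps.
\]
The budget is $8nC_1N+16nH=\cO(\ell(N+\ell))$.

Alternatively, apply Lemma~\ref{lem:short} with $H=\lceil(4(64+32R)c_p/\gamma)^{1/\beta}N\rceil$. This gives the same accuracy and confidence with $\cO(nNR^{1+1/\beta})$ queries. Since $R=\cO(\log(e\ell))$, choosing the cheaper variant proves the theorem.\qed

\medskip
We now show that the main features of Theorem~\ref{thm:main} are unavoidable. In the next statement, success on a class means success for every function in it and every admissible oracle.

\begin{theorem}[Limits of Amplification]\label{thm:lower}
Fix $\alpha\in(1,2]$. Let $\mathcal L$ be the class of linear functions on $[-1,1]$, which is closed under tilts.
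\begin{enumerate}
\item[(i)] Let $N\ge2\cdot200^{1/\beta}$ and $\eps=40\sigma N^{-\beta}$. Some $N$-query algorithm is $(\eps,9/10)$-reliable on $\mathcal L$. Accuracy $2\eps$ with probability $1-\delta$ on $\mathcal L$ requires at least $\frac12\,200^{-1/\beta}N\log\frac1{2\delta}$ queries.
\item[(ii)] An algorithm that makes no queries is $(\eps,1/2)$-reliable on $\mathcal L$ for every $\eps>0$. For any fixed $p>1/2$, the number of queries needed for accuracy $2\eps$ with probability $p$ on $\mathcal L$ is unbounded as $\eps\to0$.
\item[(iii)] There is a class of ten linear functions on a simplex for which an algorithm with no queries finds an exact minimizer with probability $9/10$. On this class, the number of queries needed for error below $1/10$ with probability above $19/20$ is unbounded as $\sigma\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Average $N$ gradients at $0$, and output the endpoint that minimizes the estimated linear function. The gap is at most twice the estimation error, so its mean is at most $4\sigma N^{-\beta}$ by~\eqref{eq:avg}. Markov's inequality gives reliability.

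For the lower bound, suppose that $N'$ queries suffice. Take $\pi=200^{1/\beta}/N\le1/2$, so that $\lambda=\sigma\pi^\beta/2=5\eps/2$. If $(1-\pi)^{N'}>2\delta$, then Lemma~\ref{lem:growth}, applied to $f=0$ and the two endpoints, gives $2\lambda\le4\eps$. This is false. Hence $e^{-2\pi N'}\le(1-\pi)^{N'}\le2\delta$, which is the claim.

(ii) Output a uniformly random endpoint. For $p>1/2$, applying~\eqref{eq:D} to $f=0$ at accuracy $2\eps$ shows that the budget $N'$ must satisfy $\sigma(N')^{-\beta}\le c_p\eps$.

(iii) Take $f_j(w)=w_j$ on the probability simplex in Euclidean $\R^{10}$, and output a uniformly random vertex. Now fix any budget $N'$, and let $\pi=1/(2N')$ and $\sigma\ge2\pi^{-\beta}$. The oracle $(B/\pi)e_j$, with $B\sim\mathrm{Bernoulli}(\pi)$, is admissible for $f_j$. With probability at least $1/2$, all its answers are zero. Given only zero answers, the output has a law that does not depend on $j$. Under this law, some coordinate $j$ is at least $1/10$ with probability at least $1/10$. The algorithm thus fails on $f_j$ with probability at least $1/20$.
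\end{proof}

\section{Extension to the Federated Setting}\label{sec:fl}
Each frozen batch of Algorithm~\ref{alg} can be collected in one communication round. This lets us amplify a federated method without examining its local steps, control variates, or compression.

\subsection{Problem Formulation}
There are $M$ agents with differentiable losses $f_1,\dots,f_M$, and the objective is $f=M^{-1}\sum_if_i$. As in~\cite{ZHM}, convexity is required only of the average.

\begin{assumption}[Federated Oracles]\label{ass:fl}
The function $f$ is convex and bounded below. Agent $i$ has an i.i.d.\ oracle with mean $\nabla f_i$ that satisfies the moment bound of Assumption~\ref{ass:mom}. The oracles of different agents are independent.
\end{assumption}

Let $\cA$ be a federated algorithm with $K$ rounds and at most $T$ queries per agent, whose output is held by the server.

\begin{assumption}[Federated Reliability]\label{ass:flrel}
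Suppose that the same tilt $\ip h\cdot$, with $\|h\|_*\le\sigma(MT)^{-\beta}$, is added to every $f_i$. For each such $h$, and all oracles for the tilted losses that satisfy Assumption~\ref{ass:fl}, the algorithm $\cA$ returns an $\eps$-minimizer of $f_h$ with probability at least $9/10$.
\end{assumption}

A common tilt does not change $\nabla f_i-\nabla f$. It therefore preserves uniform bounds on gradient or Hessian dissimilarity.

\subsection{Batched Pruning for FL}
Set $n=\lceil100\log(41/\delta)\rceil$ and $Q=\lceil T/n\rceil$. The agents run $8n$ independent copies of $\cA$ side by side, within the same $K$ rounds. The server then applies Algorithm~\ref{alg} to the outputs, with $\eps_0=0$ and $H=8n$.

In pruning round $t$, the server broadcasts $y_t$. Every agent returns $4H$ vectors, each the mean of $Q$ fresh local gradients at $y_t$. The server averages corresponding vectors across agents and treats the results as $4H$ oracle answers. Thus all agents take part in pruning, and each uploads $\cO(\ell)$ vectors per pruning round.

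\subsection{Results and Analysis}
\begin{theorem}[Federated Amplification]\label{thm:fl}
There is a universal constant $c$ such that, under Assumptions~\ref{ass:fl} and~\ref{ass:flrel}, the above procedure returns a $c\eps$-minimizer with probability at least $1-\delta$. It uses at most $K+c\ell$ rounds and $c\,\ell(T+\ell)$ queries per agent.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:growth} applies with $N=MT$. Indeed, give agent $i$ the oracle $\nabla f_i\pm(\lambda/\pi)Bu$, with a fresh Bernoulli variable for each query of each agent. Hence~\eqref{eq:D} gives
\begin{equation}\label{eq:Dfl}
\sigma D(MT)^{-\beta}\le19\eps.
\end{equation}
Each answer at the server is an average of $MQ$ independent vectors and has mean $\nabla f(y_t)$. By~\eqref{eq:avg}, it satisfies~\eqref{eq:dir} with $2\sigma(MQ)^{-\beta}$ in place of $\sigma$. Since $QH\ge T$, Lemma~\ref{lem:key} applies with
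\[
\nu=2\sigma D(MQH)^{-\beta}\le38\eps.
\]
The error and failure probability are now bounded as in the proof of Theorem~\ref{thm:free}. There are $K+4n$ rounds, and each agent makes at most $8nT+128n^2Q\le136\,n(T+n)$ queries.
\end{proof}

We finally specialize to the function class of~\cite{ZHM}. Here $T$ denotes the total budget of each agent.

\begin{corollary}[Strongly Convex Objective, Finite Variance]\label{cor:fl}
Let Assumption~\ref{ass:fl} hold on Euclidean $\R^d$ with $\alpha=2$. Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$ and $r(x_0)\le\Delta$ at the initial point $x_0$. Assume that $L,\mu,\sigma,\Delta$ are known, and put
\[
K_0:=\big\lceil\sqrt\kappa\,\log(e+\mu MT\Delta/\sigma^2)\big\rceil.
\]
There is a universal constant $c$ such that, if $T\ge c\,\ell(K_0+\ell)$, a federated algorithm with at most $T$ queries per agent and $c(K_0+\ell)$ rounds achieves
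\[
r(\hat x)\le\frac{c\,\sigma^2\log(3/\delta)}{\mu MT}\qquad\text{with probability at least }1-\delta.
\]
\end{corollary}
\begin{proof}
We use the following result of Ghadimi and Lan~\cite{GL}. For $f$ as above and an unbiased oracle of variance at most $s^2$, their multi-stage accelerated method attains expected gap at most $\eta$ with
\[
\cO\big(\sqrt\kappa\max\{1,\log(\Delta/\eta)\}+s^2/(\mu\eta)\big)
\]
oracle calls.

Let $T_0=\lfloor T/(c_1n)\rfloor$ for a large universal constant $c_1$. For $c$ large enough, $T_0\ge\max\{K_0,n\}$. Take $\eta=\sigma^2/(\mu MT_0)$. Implement each oracle call by one round in which every agent averages $\lceil T_0/K_0\rceil$ gradients. Then $s^2/(\mu\eta)\le K_0$, so the method uses $\cO(K_0)$ rounds and $\cO(T_0)$ queries per agent. By Markov's inequality, it returns an $\eps$-minimizer with probability at least $9/10$, where $\eps=10\eta$.

Strong convexity places all $\eps$-minimizers within $D=2\sqrt{2\eps/\mu}$ of one another, and $\sigma D/\sqrt{MT_0}\le\eps$. This replaces~\eqref{eq:Dfl}, and the rest of the proof of Theorem~\ref{thm:fl} applies with $Q=\lceil T_0/n\rceil$. The error is $\cO(\eta)$. Each agent makes $\cO(nT_0)$ queries, which is at most $T$ for $c_1$ large enough.
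\end{proof}

\textbf{Main Takeaways.} Theorem~3 of~\cite{ZHM} has a noise term of order $\kappa\sigma^2\log(MT)\log(dT/\delta)/(\mu MT)$ under norm-sub-Gaussian noise. For $T$ in the stated range, Corollary~\ref{cor:fl} removes the factors involving $\kappa$, $\log(MT)$, and $\log(dT)$, and it needs only finite variance. The remaining term has the order of the error in estimating a scalar Gaussian mean from $MT$ samples. The round count depends on $\sqrt\kappa$ instead of $\kappa$. In exchange, it contains an additive $\log(1/\delta)$, and messages are longer by that factor.

\section{Conclusion}
For convex objectives and noise with a uniformly bounded moment of order $\alpha\in(1,2]$, any success probability above $1/2$ that persists under small tilts can be amplified to $1-\delta$, with an arbitrarily small fixed relative loss of accuracy. For $\delta\ge e^{-N}$, the cost is the optimal factor $\log(1/\delta)$. Frozen batches supply the checks that make this possible, in both the centralized and the federated setting. The guarantee concerns a convex combination of several runs, so it does not describe the last iterate of a single run. We leave open whether the $\log\log(1/\delta)$ factors are needed when $\delta$ is far below $e^{-N}$, and whether the reduction extends to noise that grows with the optimality gap.

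\begin{thebibliography}{99}\small
\bibitem{HKLW} D. Haussler, M. Kearns, N. Littlestone, and M. K. Warmuth, ``Equivalence of models for polynomial learnability,'' \emph{Information and Computation}, 1991.
\bibitem{Harvey} N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' \emph{COLT}, 2019.
\bibitem{LZ} Z. Liu and Z. Zhou, ``Revisiting the last-iterate convergence of stochastic gradient methods,'' \emph{ICLR}, 2024.
\bibitem{ACS} A. Armacki, H. Cai, and A. H. Sayed, ``High-probability convergence in decentralized stochastic optimization with gradient tracking,'' arXiv:2605.00281, 2026.
\bibitem{Nazin} A. V. Nazin, A. S. Nemirovsky, A. B. Tsybakov, and A. B. Juditsky, ``Algorithms of robust stochastic optimization based on mirror descent method,'' \emph{Automation and Remote Control}, 2019.
\bibitem{Gorbunov} E. Gorbunov, M. Danilova, and A. Gasnikov, ``Stochastic optimization with heavy-tailed noise via accelerated gradient clipping,'' \emph{NeurIPS}, 2020.
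\bibitem{Sadiev} A. Sadiev et al., ``High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance,'' \emph{ICML}, 2023.
\bibitem{Nekrasova} A. Nekrasova et al., ``Weak-$L^\alpha$ noise, strong guarantees: gradient clipping under affine heavy tails,'' arXiv:2610.28107, 2026.
\bibitem{ZHM} F. Zhu, R. W. Heath Jr., and A. Mitra, ``High-probability convergence of SGD via batched updates,'' arXiv:2609.12765, 2026.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{HS} D. Hsu and S. Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{JMLR}, 2016.
\bibitem{DDXZ} D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang, ``From low probability to high confidence in stochastic convex optimization,'' \emph{JMLR}, 2021.
\bibitem{Liang} J. Liang, ``Variance reduction and low sample complexity in stochastic optimization via proximal point method,'' arXiv preprint, 2024.
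\bibitem{JKT} A. Juditsky, A. Kulunchakov, and H. Tsyntseus, ``Sparse recovery by reduced variance stochastic approximation,'' \emph{Information and Inference}, 2023.
\bibitem{AK} A. Attia and T. Koren, ``A general reduction for high-probability analysis with general light-tailed distributions,'' arXiv:2403.02873.
\bibitem{CDLZ} S. Chatterjee, J. Duchi, J. Lafferty, and Y. Zhu, ``Local minimax complexity of stochastic convex optimization,'' \emph{NeurIPS}, 2016.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, ``Sub-Gaussian mean estimators,'' \emph{Annals of Statistics}, 2016.
\bibitem{DK} I. Diakonikolas and D. M. Kane, \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.
\bibitem{LM} G. Lugosi and S. Mendelson, ``Robust multivariate mean estimation: the optimality of trimmed mean,'' \emph{Annals of Statistics}, 2021.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Annals of Mathematical Statistics}, 1965.
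\bibitem{GM} O. Grossman and D. Moshkovitz, ``Amplification and derandomization without slowdown,'' \emph{SIAM Journal on Computing}, 2020.
\bibitem{GS} X.-Y. Gong and M. Sellke, ``Asymptotically optimal pure exploration for infinite-armed bandits,'' arXiv preprint, 2023.
\bibitem{KKS} Z. Karnin, T. Koren, and O. Somekh, ``Almost optimal exploration in multi-armed bandits,'' \emph{ICML}, 2013.
\bibitem{GL} S. Ghadimi and G. Lan, ``Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: shrinking procedures and optimal algorithms,'' \emph{SIAM Journal on Optimization}, 2013.
\end{thebibliography}
\end{document}
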